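# Exact subdifferentials and Lipschitz gradients of probust functions under rank-2 constraint qualifications

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
A probust function gives the probability that a random vector satisfies infinitely many inequalities whose index set depends on the decision. For elliptical distributions and constraints convex in the random vector, van Ackooij, Henrion and Pérez-Aros proved an upper estimate for its subdifferential, assuming the Aubin property of the index mapping. They left open whether a rank-2 constraint qualification can replace the measure zero condition in their differentiability criterion. We work in their setting, with a strictly feasible mean and boundedness or growth conditions, and show that a rank-2 condition makes the active index unique in almost every direction. For twice continuously differentiable constraints we prove three further results. The estimate persists if only the squared distance to the index set is uniformly Lipschitz in the decision. It is an equality if a strong rank-2 condition holds and the index mapping has a prox-regular graph. Finally, if the index set moves smoothly and the radial density is locally Lipschitz, a rank-2 condition of order $\alpha\in(0,1]$ makes the gradient Hölder continuous with exponent $\alpha/(2-\alpha)$, hence Lipschitz for $\alpha=1$. This exponent is optimal for every $\alpha$.

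**KEYWORDS** Probabilistic constraints; probust constraints; generalized semi-infinite programming; rank-2 constraint qualification; Lipschitz gradient

**AMS CLASSIFICATION** 90C15

## 1. Introduction

Optimality conditions and algorithms for probabilistic programming [2] depend on derivatives of probability functions. Smooth data do not guarantee that these derivatives exist, so one first estimates a subdifferential and then looks for conditions that reduce it to a point. For finite inequality systems, such conditions are a growth condition [3] together with the *rank-2 constraint qualification* (rank-2-CQ), which requires active gradients to be pairwise linearly independent [4,5].

This paper concerns the *probust* function

$$\varphi(x)=\mathbb P\big(g(x,y,\xi)\le 0\quad\forall\, y\in T(x)\big),\tag{1}$$

where $g:\mathbb R^n\times\mathbb R^p\times\mathbb R^m\to\mathbb R$ is smooth and convex in its last argument, $T:\mathbb R^n\rightrightarrows\mathbb R^p$ is a moving index set, and $\xi$ is elliptically distributed. The reference result is due to van Ackooij, Henrion and Pérez-Aros [1, Theorem 4.5]. If the mean is strictly feasible, $T$ has the Aubin property, and a boundedness or growth condition holds, then $\varphi$ is Lipschitz near $\bar x$ and $\partial\varphi(\bar x)\subseteq\mathcal I(\bar x)$, where

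$$\mathcal I(x):=\int_{F(x)}f_{\mathcal R}(\rho_T(x,v))\bigcup_{y\in M(x,v)}\Big[\nabla_x\rho(x,y,v)+D^*T(x,y)\big(\nabla_y\rho(x,y,v)\big)\Big]\,d\mu_\zeta(v).\tag{2}$$

The notation is recalled in Section 2. Differentiability is obtained in [1] under a measure zero condition on the sphere. Deriving this condition from a rank-2-CQ is posed as a problem in [1, Section 4.3], and the problem is described as open in [8] even for a fixed infinite index set.

Related upper estimates cover fixed infinite systems [6] and convex-valued constraint mappings with the Aubin property [7]. Formulae for the Clarke subdifferential in control problems with a fixed index set are given in [8,9]. Second derivatives of probability functions are studied in [10], and the recent preprint [11] gives conditions for a Lipschitz gradient when the constraint is a differentiable mapping with finitely many components. We know of no earlier result deriving, from a constraint qualification, either the exactness of (2) for moving nonconvex index sets or a modulus of continuity for the gradient of (1).

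Our aim is to improve the theorem of [1] in the following respects. All statements retain a strictly feasible mean and a boundedness or growth condition.

- For $g\in C^2$, with the growth condition extended to $\nabla^2_{yy}g$, the Aubin property can be replaced by uniform Lipschitz continuity of $x\mapsto\operatorname{dist}(w,T(x))^2$. The index set may then split or develop holes (Theorem 4.4(1)).
- If, in addition, a strong rank-2-CQ holds, then (2) with proximal coderivatives is a *lower* estimate for the Fréchet subdifferential. Hence $\partial\varphi(\bar x)=\mathcal I(\bar x)$ whenever the graph of $T$ is prox-regular. Neither convexity in $y$ nor uniqueness of multipliers is needed (Theorem 4.4(2)).
- For $g\in C^1$ and single-valued coderivatives, the plain rank-2-CQ gives strict differentiability, which answers the question in [1] (Corollary 4.5).
- For $g\in C^2$, a smoothly moving index set and a locally Lipschitz radial density, a rank-2-CQ of order $\alpha$ gives $\varphi\in C^{1,\alpha/(2-\alpha)}$. In the unbounded case this requires a stronger growth condition (Theorem 4.6). The exponent cannot be improved.

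Several ideas have predecessors. The radial approach and the proof scheme for the upper estimate are those of [1,3]. For deterministic value functions, the gap in multiplier estimates and its reduction by second-order conditions are classical [12–14]. Here no second-order sufficient condition is assumed, and Alexandrov's theorem in the random variable takes its place. Our proof that the active index is unique is the twist argument of optimal transport [15]. In that field, regularity of a related integral functional with finitely many indices is proved in [16].

Section 2 fixes assumptions and notation. Section 3 studies the radial functions and the active index. Section 4 contains the main results, examples showing their limits, and an application to index sets given by inequalities.

## 2. Basic assumptions and concepts

We fix a point $\bar x$ and assume throughout:

$$g\text{ is continuously differentiable, and convex in its third argument;}\tag{3}$$

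$$T\text{ is locally bounded and has a closed graph;}\tag{4}$$

$$\xi=\mu+\mathcal RL\zeta\text{ is elliptical, and }m\ge2;\tag{5}$$

$$T(\bar x)\neq\emptyset\quad\text{and}\quad g(\bar x,y,\mu)<0\quad\forall\, y\in T(\bar x).\tag{6}$$

In (5), $L$ is invertible and $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$. The radius $\mathcal R$ is independent of $\zeta$, with a continuous density $f_{\mathcal R}$ on $[0,\infty)$ and distribution function $F_{\mathcal R}$. After replacing $g$ by $g(x,y,\mu+Lz)$, we have $\mu=0$ and $L=I$. All conditions below refer to this normalization.

Let $\mathbb B$ denote the closed unit ball. By (4) and (6), there are a closed ball $U$ centred at $\bar x$, a closed ball $Y\supseteq T(U)$ and numbers $\sigma,r_0>0$ such that

$$g(x,y,z)\le-\sigma\qquad\forall\, x\in U,\ y\in T(x),\ \|z\|\le r_0.\tag{7}$$

We shrink $U$ when necessary. For $x\in U$ put

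$$g_T(x,z)=\sup_{y\in T(x)}g(x,y,z),\qquad K(x)=\{z\mid g_T(x,z)\le0\},$$

$$\rho(x,y,v)=\sup\{r\ge0\mid g(x,y,rv)\le0\},\qquad \rho_T(x,v)=\inf_{y\in T(x)}\rho(x,y,v).$$

Let $M(x,v)$ be the set of indices attaining the infimum, and let $F(x)=\{v\in\mathbb S^{m-1}\mid\rho_T(x,v)<\infty\}$. With $F_{\mathcal R}(\infty)=1$,

$$\varphi(x)=\int_{\mathbb S^{m-1}}e(x,v)\,d\mu_\zeta(v),\qquad e(x,v):=F_{\mathcal R}(\rho_T(x,v)).\tag{8}$$

We mostly work with the reciprocals

$$\gamma:=1/\rho,\qquad u(x,v):=1/\rho_T(x,v).$$

For $y\in T(x)$, the functions $\gamma(x,y,\cdot)$ and $u(x,\cdot)=\max_{y\in T(x)}\gamma(x,y,\cdot)$ are the gauges of $\{g(x,y,\cdot)\le0\}$ and $K(x)$. They are convex, positively homogeneous and Lipschitz with constant $1/r_0$.

If $y\in T(x)$ and $g(x,y,z)=0$, convexity and (7) give $\langle\nabla_zg(x,y,z),z\rangle\ge\sigma$. We then write $\nu=\nabla_zg/\|\nabla_zg\|$. As in [1, Lemma 3.4], $\gamma$ is continuous wherever $g(x,y,0)<0$. Where it is also positive, the implicit function theorem shows that it is as smooth as $g$, with

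$$\nabla_v\gamma=\frac{\nabla_zg}{\langle\nabla_zg,z\rangle},\qquad \nabla_{(x,y)}\gamma=\gamma\,\frac{\nabla_{(x,y)}g}{\langle\nabla_zg,z\rangle},\qquad z=\frac v\gamma.\tag{9}$$

We denote the Fréchet, Mordukhovich and Clarke subdifferentials by $\hat\partial$, $\partial$ and $\partial^C$, and the Mordukhovich normal cone to a set $Q$ by $N_Q$; see [17,18]. A vector $q^*$ is a *proximal normal* to $Q$ at $\bar q$, written $q^*\in N^P_Q(\bar q)$, if for some $c\ge0$

$$\langle q^*,q-\bar q\rangle\le c\|q-\bar q\|^2\qquad\forall\, q\in Q.\tag{10}$$

The coderivative of $T$ is
$$D^*T(x,y)(y^*)=\{x^*\mid(x^*,-y^*)\in N_{\operatorname{gph}T}(x,y)\}.$$
Replacing $N$ by $N^P$ defines $D_P^*T$, and replacing $D^*T$ by $D^*_PT$ in (2) defines $\mathcal I_P(x)$. The integral of a multifunction is the set of integrals of its integrable selections. One has $N^P_Q=N_Q$ for prox-regular sets. These include convex sets and sets given by $C^2$ constraints satisfying the basic constraint qualification [17, Section 13.F].

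We need two standard facts about convex functions.

**Lemma 2.1:** *Let $f:\mathbb R^m\to\mathbb R$ be convex and Lipschitz with constant $\ell$.*

1. *At almost every $\bar v$, $f$ is differentiable and there is a symmetric matrix $A$ such that*
$$f(\bar v+h)=f(\bar v)+\langle\nabla f(\bar v),h\rangle+\tfrac12\langle Ah,h\rangle+o(\|h\|^2),$$
*and $\nabla f(\bar v+h)=\nabla f(\bar v)+Ah+o(\|h\|)$ along points of differentiability.*
2. *For $\|h\|\le1$ and a constant $c_m$ depending only on $m$,*
$$\int_{2\mathbb B}\|\nabla f(v+h)-\nabla f(v)\|\,dv\le c_m\ell\|h\|.$$

**Proof:** Part (1) is Alexandrov's theorem [17, Theorems 13.2 and 13.51]. For smooth $f$, the integral in (2) is at most $\|h\|\int_{3\mathbb B}\|\nabla^2f\|\le\|h\|\int_{3\mathbb B}\Delta f$, and the divergence theorem gives the bound. The general case follows by mollification. ∎

**Definition 2.2:** $T$ has the *quadratic Aubin property* at $\bar x$ if, for suitable $U$ and $\ell$, it has nonempty values on $U$ and

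$$\big|\operatorname{dist}(w,T(x))^2-\operatorname{dist}(w,T(x'))^2\big|\le\ell\|x-x'\|\qquad\forall\, x,x'\in U,\ w\in T(U)+\mathbb B.\tag{11}$$

If $T$ has the Aubin property at every $(\bar x,y)\in\operatorname{gph}T$, then by (4) and compactness it is Lipschitz near $\bar x$ for the Hausdorff distance, so (11) holds. The converse fails by Example 4.7.

**Definition 2.3:** The data are *admissible* at $\bar x$ if one of the following holds:

- **(H1)** $T$ has the Aubin property at every $(\bar x,y)\in\operatorname{gph}T$. In this case put
$$\psi_0(r):=\max\{\|\nabla_{(x,y)}g(x,y,z)\|\mid x\in U,\ y\in T(x),\ \|z\|=r\}.$$
- **(H2)** $g\in C^2$ and $T$ has the quadratic Aubin property at $\bar x$. In this case put
$$\psi_0(r):=\max\{\|\nabla_{(x,y)}g(x,y,z)\|+\|\nabla^2_{yy}g(x,y,z)\|\mid x\in U,\ y\in Y,\ \|z\|=r\}.$$

In either case we also require that $K(\bar x)$ be bounded or that $rf_{\mathcal R}(r)\psi_0(r)\to0$ as $r\to\infty$.

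The function $\psi_0$ is continuous. The hypotheses of [1, Theorem 4.5] imply admissibility through (H1).

We call $(x,y,z)$ a *contact triple* if $x\in U$, $y\in T(x)$ and $g(x,y,z)=g_T(x,z)=0$. If $u(x,v)>0$ and $y\in M(x,v)$, then $(x,y,v/u(x,v))$ is a contact triple.

For $y\in T(\bar x)$, let $\Theta(y)$ be the set of limits of $(y_k'-y_k)/t_k$, where $t_k\downarrow0$, both $(x_k,y_k)$ and $(x_k',y_k')$ tend to $(\bar x,y)$ in $\operatorname{gph}T$, and $\|x_k'-x_k\|=o(t_k)$.

**Definition 2.4:**

1. The *rank-2-CQ* holds at $x$ if $\nabla_zg(x,y,z)$ and $\nabla_zg(x,y',z)$ are linearly independent for all contact triples $(x,y,z)$, $(x,y',z)$ with $y\ne y'$.
2. The *strong rank-2-CQ* holds at $\bar x$ if $g\in C^2$, the rank-2-CQ holds at $\bar x$, and at every contact triple $(\bar x,y,z)$
$$w\in\Theta(y),\quad\langle\nabla_yg,w\rangle=0,\quad\nabla^2_{zy}g\,w\in\mathbb R\nabla_zg\quad\Longrightarrow\quad w=0.\tag{12}$$
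3. The *rank-2-CQ of order $\alpha\in(0,1]$ with modulus $\psi$* holds if any two contact triples with $\|z\|,\|z'\|\le r$ and unit normals $\nu,\nu'$ satisfy
$$\|y-y'\|\le\psi(r)\big(\|x-x'\|+\|z-z'\|+\|\nu-\nu'\|\big)^\alpha.\tag{13}$$

Condition (12) is the rank-2-CQ for two infinitesimally close indices. It suffices to check it with $\mathbb R^p$ in place of $\Theta(y)$. Since $\langle\nabla_zg,z\rangle>0$, linear dependence in (1) means $\nu=\nu'$. Thus (13) implies the rank-2-CQ at every $x\in U$.

## 3. Continuity properties

In this section the data are admissible at $\bar x$. The letter $C$ denotes constants that may change from line to line.

### 3.1. Lipschitz continuity and subdifferential of the radial functions

**Lemma 3.1:** *For $U$ small enough, the following hold.*

1. *$|g_T(x,z)-g_T(x',z)|\le C\psi_0(\|z\|)\|x-x'\|$ for all $x,x'\in U$ and all $z$.*
2. *$u$ is continuous on $U\times\mathbb R^m$. If $u(x,v)>0$, the local Lipschitz modulus of $u(\cdot,v)$ at $x$ is at most $Cu(x,v)\,\psi_0(\|v\|/u(x,v))$.*
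3. *The functions $e(\cdot,v)$, $v\in\mathbb S^{m-1}$, are Lipschitz on $U$ with a common constant. If $v\notin F(x)$, the local Lipschitz modulus of $e(\cdot,v)$ at $x$ is zero.*

**Proof:** (1) Under (H1), let $\ell$ be a Hausdorff–Lipschitz constant of $T$. Compare a maximizer in $T(x)$ with a nearest point of $T(x')$. By continuity of $\nabla g$, the local Lipschitz modulus of $g_T(\cdot,z)$ is at most $(1+\ell)\psi_0(\|z\|)$ at every point of $U$. This suffices because $U$ is convex.

Under (H2), put $\kappa=\psi_0(\|z\|)$. The case $\kappa=0$ is trivial. Otherwise, let $y\in T(x)$ attain $g_T(x,z)$, set $w=y+\nabla_yg(x,y,z)/(2\kappa)\in T(U)+\mathbb B$, and let $y'$ be a point of $T(x')$ nearest to $w$. By (11),
$$\|y'-w\|^2\le\|y-w\|^2+\ell\|x-x'\|.$$
Taylor's formula on $Y$ gives

$$\begin{aligned}g(x,y',z)-g(x,y,z)&\ge\langle\nabla_yg(x,y,z),y'-y\rangle-\kappa\|y'-y\|^2\\&=-\kappa\big(\|y'-w\|^2-\|y-w\|^2\big)\ge-\kappa\ell\|x-x'\|.\end{aligned}$$

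Hence $g_T(x',z)\ge g_T(x,z)-\kappa(1+\ell)\|x-x'\|$, and we may exchange $x$ and $x'$.

(2) By (1), $g_T$ is continuous. For $c>0$, the numbers $u(x,v)-c$ and $g_T(x,v/c)$ have the same sign, so $u$ is continuous too.

Let $z=v/u(x,v)$ and $\varepsilon=C\psi_0(\|z\|)\|x-x'\|$. Then $g_T(x',z)\le\varepsilon$ and $g_T(x',0)\le-\sigma$. By convexity, $\sigma z/(\sigma+\varepsilon)\in K(x')$, which means
$$u(x',v)\le u(x,v)(1+\varepsilon/\sigma).$$
The bound follows by symmetry and the continuity of $u$ and $\psi_0$.

(3) Put $\vartheta(r)=rf_{\mathcal R}(r)\psi_0(r)$ and $\vartheta(\infty)=0$. Where $\rho_T<\infty$, part (2) bounds the modulus of $e(\cdot,v)$ by $C\vartheta(\rho_T)$. On the closed set where $\rho_T=\infty$, the continuous function $e(\cdot,v)$ equals one. Arguing on segments, we see that $e(\cdot,v)$ is Lipschitz on each convex set $U'\subseteq U$ with constant $C\sup_{x\in U'}\vartheta(\rho_T(x,v))$.

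If $\vartheta(r)\to0$, both assertions follow from the continuity of $u$. If $K(\bar x)$ is bounded, then $\rho_T$ is bounded on $U\times\mathbb S^{m-1}$ for small $U$, and they follow as well. ∎

**Lemma 3.2:** *For $x\in\operatorname{int}U$ and $u(x,v)>0$,*

$$\emptyset\ne\partial_x\rho_T(x,v)\subseteq\bigcup_{y\in M(x,v)}\Big[\nabla_x\rho(x,y,v)+D^*T(x,y)(\nabla_y\rho(x,y,v))\Big].$$

**Proof:** The subdifferential is nonempty because $\rho_T(\cdot,v)$ is Lipschitz near $x$. Let $s\in\hat\partial_x\rho_T(x,v)$ and $y\in M(x,v)$. For $(x',y')\in\operatorname{gph}T$,
$$\rho(x',y',v)\ge\rho_T(x',v)\ge\rho(x,y,v)+\langle s,x'-x\rangle+o(\|x'-x\|).$$
Thus $(s-\nabla_x\rho,-\nabla_y\rho)$ is a Fréchet normal to $\operatorname{gph}T$ at $(x,y)$. Since $\gamma$ and $u$ are continuous, $M$ has a closed graph. It is also locally bounded, so we may pass to limits. ∎

### 3.2. Uniqueness and stability of the active index

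Let $\Omega(x)$ be the cone of all $v$ at which $u(x,\cdot)$ is positive and differentiable. By convexity and homogeneity, it contains $\mu_\zeta$-almost every $v\in F(x)$.

**Proposition 3.3:** *If the rank-2-CQ holds at $x$, then $M(x,v)$ is a singleton $\{y(x,v)\}$ for every $v\in\Omega(x)$. The map $y(x,\cdot)$ is continuous on $\Omega(x)$, and*
$$\nabla_vu(x,v)=\nabla_v\gamma(x,y(x,v),v).$$

**Proof:** For $y\in M(x,v)$, the function $u(x,\cdot)-\gamma(x,y,\cdot)$ is nonnegative and vanishes at $v$. Hence $\nabla_v\gamma(x,y,v)=\nabla_vu(x,v)$. By (9), all gradients $\nabla_zg(x,y,v/u(x,v))$ with $y\in M(x,v)$ are parallel, so there is only one such $y$. Continuity follows because $M$ is closed and locally bounded. ∎

**Proposition 3.4:** *Let the strong rank-2-CQ hold at $\bar x$.*

1. *If $u(\bar x,\bar v)>0$ and $\bar y\in M(\bar x,\bar v)$, there is $c_1$ such that*
$$\|y-y'\|\le c_1\big(\|x-x'\|+\|\nabla_v\gamma(x,y,v)-\nabla_v\gamma(x',y',v)\|\big)\tag{14}$$
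*for all $v$ near $\bar v$ and all $(x,y),(x',y')\in\operatorname{gph}T$ near $(\bar x,\bar y)$.*
2. *If $K(\bar x)$ is bounded, then for small $U$ the rank-2-CQ of order one holds with a constant modulus.*

**Proof:** Fix a contact triple $(\bar x,\bar y,\bar z)$. We claim that
$$\|y-y'\|\le C\big(\|x-x'\|+\|z-z'\|+\|\nu-\nu'\|\big)\tag{15}$$
for any two zeros of $g$ in $\operatorname{gph}T\times\mathbb R^m$ that are close enough to this triple.

Otherwise there are two sequences of such zeros converging to it, with $t_k=\|y_k'-y_k\|>0$ and with all three differences on the right of order $o(t_k)$. Along a subsequence, $(y_k'-y_k)/t_k$ tends to a unit vector $w\in\Theta(\bar y)$. Since $g$ and $\nu$ are $C^1$ near the triple,
$$\langle\nabla_yg,w\rangle=0,\qquad 0=\nabla_y\nu\,w=\|\nabla_zg\|^{-1}(I-\nu\nu^\top)\nabla^2_{zy}g\,w.$$
This contradicts (12) and proves (15).

By (9), $z=v/\langle\nabla_v\gamma,v\rangle$ and $\nu=\nabla_v\gamma/\|\nabla_v\gamma\|$ are locally Lipschitz functions of $(v,\nabla_v\gamma)$. Thus (15) implies (14).

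If (2) failed, there would be two sequences of contact triples with $x_k,x_k'\to\bar x$ that violate (15) with constant $k$. They are bounded, so subsequences converge to contact triples at $\bar x$ with the same $z$ and the same $\nu$. The rank-2-CQ forces the two limits to coincide, which contradicts (15). ∎

## 4. Subdifferential and gradient of the probability function φ

### 4.1. Preparatory results

The first lemma reverses the inclusion of Lemma 3.2 for proximal normals and almost all directions.

**Lemma 4.1:** *Let the data be admissible and satisfy the strong rank-2-CQ at $\bar x$, and write $y(v)=y(\bar x,v)$. Let $S\subseteq\Omega(\bar x)\cap\mathbb S^{m-1}$ and $x^*:S\to\mathbb R^n$ be measurable, with*
$$x^*(v)\in D_P^*T(\bar x,y(v))\big(\nabla_y\rho(\bar x,y(v),v)\big)\qquad\forall\, v\in S.$$
*Then $\nabla_x\rho(\bar x,y(v),v)+x^*(v)\in\hat\partial_x\rho_T(\bar x,v)$ for $\mu_\zeta$-almost every $v\in S$.*

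**Proof:** Extend $x^*$ to the cone generated by $S$ through $x^*(tv)=x^*(v)/t$ for $t>0$. Put $\bar u=u(\bar x,\cdot)$ and
$$a(v)=-\bar u(v)^2\big(\nabla_x\rho(\bar x,y(v),v)+x^*(v)\big).$$
The assertion at $v$ is equivalent to

$$\limsup_{x\to\bar x}\frac{u(x,v)-\bar u(v)-\langle a(v),x-\bar x\rangle}{\|x-\bar x\|}\le0.\tag{16}$$

This property is invariant under positive scaling of $v$. It therefore suffices to prove it for Lebesgue almost every $v$ in the cone.

*Step 1: choice of the point.* The vector $(\bar u(v)^2x^*(v),\nabla_y\gamma(\bar x,y(v),v))$ is a proximal normal to $\operatorname{gph}T$ at $(\bar x,y(v))$. Its least constant $c(v)$ in (10) is measurable, since (10) can be tested on a countable dense set. By Lusin's theorem, the cone is, up to a null set, a countable union of compact sets $E$ on which $a$ and $c$ are continuous.

It suffices to prove (16) at a density point $\bar v\in E$ at which Lemma 2.1(1) holds for $\bar u$, with matrix $A$. Put $\bar y=y(\bar v)$. Taylor's formula and (10) give a constant $c_2$ such that

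$$\gamma(x,y,v)-\bar u(v)\le\langle a(v),x-\bar x\rangle+c_2\big(\|x-\bar x\|^2+\|y-y(v)\|^2\big)\tag{17}$$

for all $v\in E$ near $\bar v$ and all $(x,y)\in\operatorname{gph}T$ near $(\bar x,\bar y)$. Since $\bar u-\gamma(\bar x,\bar y,\cdot)$ has a minimum at $\bar v$, the matrix
$$B:=A-\nabla^2_{vv}\gamma(\bar x,\bar y,\bar v)$$
is positive semidefinite.

*Step 2: rescaling.* Let $x_k\to\bar x$ realize the upper limit in (16) at $\bar v$. Put $t_k=\|x_k-\bar x\|$ and $\tau_k=\sqrt{t_k}$, and choose $y_k\in M(x_k,\bar v)$. Then $y_k\to\bar y$, and $P_k:=\nabla_v\gamma(x_k,y_k,\bar v)$ is a subgradient of $u(x_k,\cdot)$ at $\bar v$. By Lemma 3.1(2), uniformly in unit vectors $h$,

$$\begin{aligned}\tau_k\langle P_k,h\rangle&\le u(x_k,\bar v+\tau_kh)-u(x_k,\bar v)\\&\le\bar u(\bar v+\tau_kh)-\bar u(\bar v)+O(t_k)=\tau_k\langle\nabla\bar u(\bar v),h\rangle+O(t_k).\end{aligned}$$

Hence $(P_k-\nabla\bar u(\bar v))/\tau_k$ is bounded. Passing to a subsequence, we assume that it converges to some $d$.

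*Step 3: comparison at a shifted direction.* Fix $\kappa>c_2c_1^2$, with $c_1$ from (14), and put $b=\kappa(I+\kappa B)^{-1}d$. Then
$$d-Bb=b/\kappa.$$
Since $\bar v$ is a density point, there are $v_k\in E$ with $v_k=\bar v+\tau_kb+o(\tau_k)$. We expand $\gamma(x_k,y_k,\cdot)$ and $\bar u$ at $\bar v$, using the continuity of $\nabla^2_{vv}\gamma$. For the values this gives

$$\begin{aligned}\gamma(x_k,y_k,v_k)-\bar u(v_k)&=u(x_k,\bar v)-\bar u(\bar v)+t_k\big(\langle d,b\rangle-\tfrac12\langle Bb,b\rangle\big)+o(t_k)\\&\ge u(x_k,\bar v)-\bar u(\bar v)+t_k\|b\|^2/\kappa+o(t_k).\end{aligned}\tag{18}$$

For the gradients it gives
$$\nabla_v\gamma(x_k,y_k,v_k)-\nabla\bar u(v_k)=\tau_k(d-Bb)+o(\tau_k)=\tau_kb/\kappa+o(\tau_k).$$
Now $\nabla\bar u(v_k)=\nabla_v\gamma(\bar x,y(v_k),v_k)$ and $y(v_k)\to\bar y$. Therefore (14) yields
$$\|y_k-y(v_k)\|\le c_1\tau_k\|b\|/\kappa+o(\tau_k).$$
Insert this in (17) at $(x_k,y_k,v_k)$, use $a(v_k)\to a(\bar v)$, and compare with (18). We obtain

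$$u(x_k,\bar v)-\bar u(\bar v)-\langle a(\bar v),x_k-\bar x\rangle\le t_k\|b\|^2\Big(\frac{c_2c_1^2}{\kappa^2}-\frac1\kappa\Big)+o(t_k).$$

The expression in parentheses is negative, which proves (16). ∎

The regularity of the gradient requires the following assumptions.

**Definition 4.2:** The data are *smooth of order $\alpha\in(0,1]$* at $\bar x$ if:

- **(S1)** There is a Lipschitz map $W:\operatorname{gph}T\cap(U\times\mathbb R^p)\to\mathbb R^{n\times p}$ with $D^*T(x,y)(y^*)\subseteq\{W(x,y)y^*\}$ for all $(x,y)$ in its domain and all $y^*$.
- **(S2)** $g\in C^2$, and a nondecreasing function $\psi(r)\ge1+r$ bounds the first and second derivatives of $g$ on $U\times Y\times r\mathbb B$. The rank-2-CQ of order $\alpha$ holds with modulus $\psi$.
- **(S3)** $f_{\mathcal R}$ is locally Lipschitz. Moreover, either $K(\bar x)$ is bounded, or for all $\delta,l\ge1$ the function $\psi(\delta r)^l\,(f_{\mathcal R}(r)+|f'_{\mathcal R}(r)|)$ is essentially bounded.

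Condition (S1) holds with $W=0$ for every constant compact index set. It also holds for $C^2$ inequality systems with linearly independent active gradients (Section 4.4). For Gaussian $\xi$, (S3) allows $\psi$ to grow exponentially.

By the Mordukhovich criterion [17, Theorem 9.40], data that are smooth of order $\alpha$ are admissible through (H1). For $x\in\operatorname{int}U$ and $v\in\Omega(x)$, put

$$P(x,v)=\nabla_vu(x,v),\qquad V(x,v)=\frac{\nabla_xg+W(x,y)\nabla_yg}{\langle\nabla_zg,z\rangle},$$

where $y=y(x,v)$ and $z=v/u(x,v)$. By Lemma 3.2, $\partial_x\rho_T(x,v)$ is a singleton. Hence $\rho_T(\cdot,v)$ is strictly differentiable at $x$, and (9) gives

$$\nabla_x\rho_T=-\rho_TV,\qquad\nabla_xu=uV.\tag{19}$$

By (13), $V$ is a Hölder function of $(x,v,\nabla_vu)$. Thus (19) is a Hamilton–Jacobi system. We use it to transfer regularity in $v$, which comes from convexity, to regularity in $x$.

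For $R\ge1$, the symbol $C_R$ denotes any quantity of the form $C\psi(cR)^l$, with constants $C,c,l\ge1$ depending only on the data. Powers of $R$ are absorbed in $C_R$. By Lemma 3.1(2) and the segment argument used in Lemma 3.1(3),

$$\max\{u,1/(4R)\}\text{ is Lipschitz on }U\times3\mathbb B\text{ with constant }C_R.\tag{20}$$

**Lemma 4.3:** *Let the data be smooth of order $\alpha$. For $x,x'\in\operatorname{int}U$ and $R\ge1$, put*
$$S_R=\{v\in\mathbb S^{m-1}\mid\rho_T(x,v)\le R,\ \rho_T(x',v)\le R\}.$$
*Then $\|V(x,\cdot)\|\le C_R$ almost everywhere on $\{v\in\mathbb S^{m-1}\mid\rho_T(x,v)\le R\}$, and*
$$\int_{S_R}\|V(x,v)-V(x',v)\|\,d\mu_\zeta(v)\le C_R\|x-x'\|^{\alpha/(2-\alpha)}.$$

**Proof:** *Step 1: a pointwise bound.* Let $v\in\Omega(x)$ and $v'\in\Omega(x')$ lie in $3\mathbb B$, with $u(x,v),u(x',v')\ge1/(4R)$. Primes indicate evaluation at $(x',v')$. We have $\|z\|,\|z'\|\le12R$, and (20) gives
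$$\|z-z'\|\le C_R(\|x-x'\|+\|v-v'\|).$$
Since $\langle P,z\rangle=1$, we have $\|P\|\ge1/(12R)$. As $\nu=P/\|P\|$, it follows that $\|\nu-\nu'\|\le24R\|P-P'\|$.

The quantity $\Delta=\|x-x'\|+\|v-v'\|+\|P-P'\|$ is bounded by a constant, and (13) yields $\|y-y'\|\le C_R\Delta^\alpha$. The numerator and denominator of $V$ are bounded and Lipschitz in $(x,y,z)$ with constants $C_R$, and the denominator is at least $\sigma$. Therefore

$$\|V\|\le C_R,\qquad\|V-V'\|\le C_R\big(\|x-x'\|+\|v-v'\|+\|P-P'\|\big)^\alpha.\tag{21}$$

*Step 2: translations in $v$.* Let $\chi$ vanish on $(-\infty,1/(2R)]$, equal one on $[1/R,\infty)$, and interpolate linearly in between. Set
$$\omega(x,v)=\int_0^{u(x,v)}\chi(s)\,ds.$$
Then $\omega$ is Lipschitz on $U\times3\mathbb B$, and $\omega(x,\cdot)$ is convex with Lipschitz constant $1/r_0$. By (19), for every $x\in\operatorname{int}U$ and almost every $v$,
$$\nabla_x\omega=\chi(u)uV,\qquad\nabla_v\omega=\chi(u)P.$$
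Both expressions are read as zero where $u<1/(2R)$.

Let $\mathcal A=\{v\mid1<\|v\|<2\}$ and $\|h\|\le h_R:=\min\{1,r_0/(4R)\}$. For $v\in\mathcal A$, either $\chi(u)$ vanishes at both $(x,v)$ and $(x,v+h)$, or $u\ge1/(4R)$ at both points. In either case, (21) gives for almost every $v\in\mathcal A$
$$\|\nabla_x\omega(x,v+h)-\nabla_x\omega(x,v)\|\le C_R\big(\|h\|+\|P(x,v+h)-P(x,v)\|\big)^\alpha.$$
By Jensen's inequality and Lemma 2.1(2),

$$\int_{\mathcal A}\|\nabla_x\omega(x,v+h)-\nabla_x\omega(x,v)\|\,dv\le C_R\|h\|^\alpha\qquad\forall\, x\in\operatorname{int}U.\tag{22}$$

*Step 3: from $v$ to $x$.* Assume $x\ne x'$. For a coordinate vector $\mathbf e_i$ and $0<t\le h_R$, put
$$\delta_t\omega(x,v)=\frac{\omega(x,v+t\mathbf e_i)-\omega(x,v)}t.$$
Integration along the segment $[x,x']$, Fubini's theorem and (22) give
$$\|\delta_t\omega(x,\cdot)-\delta_t\omega(x',\cdot)\|_{L^1(\mathcal A)}\le C_R\,t^{\alpha-1}\|x-x'\|.$$
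On the other hand, Lemma 2.1(2) applied to $\omega(x,\cdot)$ gives
$$\|\delta_t\omega(x,\cdot)-\langle\nabla_v\omega(x,\cdot),\mathbf e_i\rangle\|_{L^1(\mathcal A)}\le Ct,$$
and likewise at $x'$. The choice $t=h_R(\|x-x'\|/\operatorname{diam}U)^{1/(2-\alpha)}$ now yields
$$\|\nabla_v\omega(x,\cdot)-\nabla_v\omega(x',\cdot)\|_{L^1(\mathcal A)}\le C_R\|x-x'\|^{1/(2-\alpha)}.$$

On $\{sv\mid v\in S_R,\ 1<s<2\}$ we have $\chi(u)=1$ at both $x$ and $x'$. Since $P$ is homogeneous of degree zero in $v$,
$$\int_{S_R}\|P(x,v)-P(x',v)\|\,d\mu_\zeta(v)\le C_R\|x-x'\|^{1/(2-\alpha)}.$$
The assertion follows from (21) with $v'=v$ and Jensen's inequality. ∎

### 4.2. Main results

**Theorem 4.4:** *Assume (3)–(6), and let the data be admissible at $\bar x$.*

1. *$\varphi$ is Lipschitz near $\bar x$, and $\partial\varphi(x)\subseteq\partial^C\varphi(x)\subseteq\mathcal I(x)$ for all $x$ near $\bar x$.*
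2. *If the strong rank-2-CQ holds at $\bar x$, then $\mathcal I_P(\bar x)\subseteq\hat\partial\varphi(\bar x)$. If moreover $N^P_{\operatorname{gph}T}(\bar x,y)=N_{\operatorname{gph}T}(\bar x,y)$ for all $y\in T(\bar x)$, then*
$$\hat\partial\varphi(\bar x)=\partial\varphi(\bar x)=\partial^C\varphi(\bar x)=\mathcal I(\bar x).\tag{23}$$
*In particular, $\varphi$ is then Clarke regular at $\bar x$.*

**Proof:** (1) With Lemma 3.1 available, we can argue as in [1]. Clarke's theorem on integral functionals [18, Theorem 2.7.2], applied to (8), shows that $\varphi$ is Lipschitz and that for $x\in\operatorname{int}U$
$$\partial^C\varphi(x)\subseteq\int\operatorname{co}\partial_xe(x,v)\,d\mu_\zeta(v)=\int\partial_xe(x,v)\,d\mu_\zeta(v).$$
The equality is Aumann's theorem [19]. It applies because $\mu_\zeta$ has no atoms and $\partial_xe(x,\cdot)$ is bounded and measurable [17, Theorem 14.56].

For $v\notin F(x)$, Lemma 3.1(3) gives $\partial_xe(x,v)=\{0\}$. For $v\in F(x)$, the chain rule gives $\partial_xe=f_{\mathcal R}(\rho_T)\,\partial_x\rho_T$, and Lemma 3.2 applies.

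(2) Let $\beta$ be an integrable selection of the integrand defining $\mathcal I_P(\bar x)$, extended by zero outside $F(\bar x)$. We claim that $\beta(v)\in\hat\partial_xe(\bar x,v)$ almost everywhere.

Where $v\in F(\bar x)$ and $f_{\mathcal R}(\rho_T(\bar x,v))>0$, this follows from Lemma 4.1 with $x^*=\beta/f_{\mathcal R}(\rho_T)-\nabla_x\rho$. Elsewhere $\beta=0$ almost everywhere, and $e(\cdot,v)$ has derivative zero at $\bar x$.

By Lemma 3.1(3), Fatou's lemma applies to the difference quotients and gives

$$\liminf_{x\to\bar x}\frac{\varphi(x)-\varphi(\bar x)-\langle\int\beta\,d\mu_\zeta,\,x-\bar x\rangle}{\|x-\bar x\|}\ge0.$$

Thus $\mathcal I_P(\bar x)\subseteq\hat\partial\varphi(\bar x)$. Under the additional assumption, $\mathcal I_P(\bar x)=\mathcal I(\bar x)$, and (23) follows from (1). ∎

The next corollary answers the question in [1, Section 4.3]. It needs only first derivatives of $g$.

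**Corollary 4.5:** *Assume (3)–(6), admissibility and the rank-2-CQ at $\bar x$. Suppose that $D^*T(\bar x,y)(y^*)$ has at most one element for all $y\in T(\bar x)$ and all $y^*$. Then $\varphi$ is strictly differentiable at $\bar x$, and $\{\nabla\varphi(\bar x)\}=\mathcal I(\bar x)$. If the rank-2-CQ and the coderivative condition hold at all points near $\bar x$, then $\varphi$ is $C^1$ near $\bar x$.*

**Proof:** By Proposition 3.3, $\mathcal I(\bar x)$ has at most one element. It contains the nonempty set $\partial^C\varphi(\bar x)$. Both assertions follow from [18, Proposition 2.2.4 and its corollary]. ∎

In particular, the rank-2-CQ can replace the measure zero hypothesis of [1, Corollary 4.8].

**Theorem 4.6:** *Assume (3)–(6), and let the data be smooth of order $\alpha\in(0,1]$ at $\bar x$. Then $\varphi$ is differentiable near $\bar x$, with*
$$\nabla\varphi(x)=-\int_{F(x)}\rho_T(x,v)\,f_{\mathcal R}(\rho_T(x,v))\,V(x,v)\,d\mu_\zeta(v),\tag{24}$$
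*and for all $x,x'$ near $\bar x$*
$$\|\nabla\varphi(x)-\nabla\varphi(x')\|\le C\|x-x'\|^{\alpha/(2-\alpha)}.$$
*For $\alpha=1$, the gradient is locally Lipschitz.*

**Proof:** Formula (24) follows from Corollary 4.5 and (19). Its integrand is bounded by Lemma 3.1(3).

Let $(\pi_k)_{k\ge0}$ be the piecewise linear partition of unity on $[0,\infty)$ with nodes $2^k$ and with $\pi_0=1$ on $[0,1]$. Each $\pi_k$ is Lipschitz with constant one. The support of $\pi_0$ is $[0,2]$, and that of $\pi_k$ is $[2^{k-1},2^{k+1}]$ for $k\ge1$. Put

$$\eta_k=\operatorname*{ess\,sup}_{\operatorname{supp}\pi_k}\,(f_{\mathcal R}+|f_{\mathcal R}'|),\qquad f_k(r)=r\,\pi_k(r)f_{\mathcal R}(r),\qquad J_k(x)=\int_{F(x)}f_k(\rho_T)\,V\,d\mu_\zeta.$$

Then $\nabla\varphi=-\sum_kJ_k$. Fix $k$ and let $R=2^{k+2}$. The function $f_k$ vanishes on $[R/2,\infty)$, and both its supremum and its Lipschitz constant are at most $2R\eta_k$. We claim that

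$$\|J_k(x)-J_k(x')\|\le\eta_kC_R\|x-x'\|^{\alpha/(2-\alpha)}.\tag{25}$$

Suppose first that, for some $v\in\mathbb S^{m-1}$, one of $\rho_T(x,v)$, $\rho_T(x',v)$ is at most $R/2$ while the other exceeds $R$. Then (20) gives $\|x-x'\|\ge1/C_R$, and (25) follows from the bound $\|J_k\|\le\eta_kC_R$.

Otherwise both integrands vanish outside $S_R$. On $S_R$, (20) gives $|\rho_T(x,v)-\rho_T(x',v)|\le C_R\|x-x'\|$. Together with Lemma 4.3, this proves (25).

It remains to sum over $k$. If $K(\bar x)$ is bounded, only finitely many $J_k$ are nonzero. Otherwise, write the constant in (25) as $C_R=C\psi(c2^{k+2})^l$. For $k\ge1$ and $r\in\operatorname{supp}\pi_k$, we have $c2^{k+2}\le8cr$. By (S3), the sequence $\eta_k\psi(c2^{k+2})^{l+1}$ is therefore bounded. Since $\psi(c2^{k+2})\ge2^k$, we obtain $\eta_kC_R\le C2^{-k}$, which is summable. ∎

### 4.3. Discussion of hypotheses

Under (H1), Theorem 4.4(1) is essentially the theorem of [1]; its new content is the case (H2). The equality (23) and Theorem 4.6 rest on additional hypotheses. Condition (12) requires the random vector to distinguish nearby indices, and it forces $p\le m$ when $\Theta(y)=\mathbb R^p$ at a contact triple.

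In this subsection, $\xi$ is standard Gaussian in $\mathbb R^2$ and $\Phi$ is the standard normal distribution function. In the examples $x$ is scalar and $\bar x=0$. All growth conditions hold because $g$ is a polynomial.

The quadratic Aubin property is necessary for a uniform Lipschitz estimate. Indeed, the choice $g=z_1-1-\|y-w\|^2$ gives
$$\varphi(x)=\Phi\big(1+\operatorname{dist}(w,T(x))^2\big).$$
These functions have a common Lipschitz constant on $U$, for $w\in T(U)+\mathbb B$, exactly when (11) holds.

**Example 4.7 (No Aubin property):** Let
$$T(x)=\{y\in[-1,1]\mid y^2\ge x\},\qquad g=z_1+yz_2-1-y^2.$$
Since $\operatorname{dist}(0,T(x))=\sqrt x$ for small $x>0$, the Aubin property fails at $(0,0)$. The index $y=0$ belongs to a contact triple, with $z=(1,0)$. The strong rank-2-CQ holds, and Theorem 4.11 below shows that $\varphi$ is strictly differentiable at $0$. Explicitly,
$$\varphi(x)=\int\Phi\big(1-s^2/4+\operatorname{dist}(s/2,T(x))^2\big)\,d\Phi(s).$$
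Thus $\varphi(x)-\varphi(0)$ vanishes for $x\le0$ and has exact order $x^{3/2}$ as $x\downarrow0$. Since (13) holds with $\alpha=1$, this also shows that (S1) cannot be dropped from Theorem 4.6.

**Example 4.8 (Condition (12) cannot be dropped from Theorem 4.4(2)):** We use a lower level problem of a type familiar from parametric programming (cf. [12,14]). Let
$$g=z_1-1-y_2,\qquad T(x)=\{y\in\mathbb R^2\mid y_1^2\le y_2,\ x-y_1^2\le y_2,\ y_2\le1\}.$$
The Mangasarian–Fromovitz constraint qualification (MFCQ) holds on $T(0)$. The rank-2-CQ holds at $0$ because $y=0$ is the only contact index. Near $0$ we have $\varphi(x)=\Phi(1+\max\{x,0\}/2)$. For $v_1>0$, the coderivative in (2) equals $[0,1/v_1]$. Hence
$$\partial\varphi(0)=[0,\Phi'(1)/2]\ne[0,\Phi'(1)]=\mathcal I(0).$$

**Example 4.9 (The exponent is optimal for $\alpha<1$):** Let $H(t)=\sum_{k\ge1}\lambda^{-k\alpha}\sin(\lambda^kt)$ with $\lambda$ large. This Weierstrass function is $\alpha$-Hölder, and its oscillation on every interval of small length $\delta$ is at least $c\delta^\alpha$, with $c>0$ [20, Example 11.3]. Put
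$$T\equiv\{(t,H(t))\mid|t|\le1\},\qquad g=z_1+y_1z_2-1-y_1^2/2+xy_2.$$
The normal $\nu$ is parallel to $(1,y_1)$, so the data are smooth of order $\alpha$. We have
$$\varphi(x)=\int\Phi(1-G(x,s))\,d\Phi(s),\qquad G(x,s)=\max_{|t|\le1}\big(ts-t^2/2+xH(t)\big).$$

The second difference $\Gamma(x,s)=G(x,s)+G(-x,s)-2G(0,s)$ is nonnegative by convexity. For $|s|\le1/2$ and $x>0$, test the two maxima at a maximizer and a minimizer of $H$ on $[s,s+\delta]$. This gives $\Gamma(x,s)\ge cx\delta^\alpha-\delta^2$. For small $x$, the choice $\delta^{2-\alpha}=cx/2$ yields $\Gamma(x,s)\ge(cx/2)^{2/(2-\alpha)}$.

Since $G(\pm x,s)-G(0,s)=O(x)$ uniformly in $s$, there is $c'>0$ with

$$\begin{aligned}\varphi(x)+\varphi(-x)-2\varphi(0)&=-\int\Phi'(1-G(0,s))\,\Gamma(x,s)\,d\Phi(s)+O(x^2)\\&\le-c'x^{2/(2-\alpha)}\end{aligned}$$

for small $x>0$. A $\beta$-Hölder gradient would make the left-hand side $O(x^{1+\beta})$. Hence $\beta\le\alpha/(2-\alpha)$.

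**Example 4.10 (No second derivative for $\alpha=1$):** Let
$$T\equiv\{0,\tfrac12,1\},\qquad g=yz_1+(1-y)z_2-1+2xy(1-y).$$
The constraints are $z_1\le1$, $z_2\le1$ and $z_1+z_2\le2-x$, and the data are smooth of order one. The function $\varphi$ is constant for $x\le0$. For $x>0$, a triangle of area $x^2/2$ is removed at $(1,1)$, so
$$\varphi(x)=\varphi(0)-\Phi'(1)^2x^2/2+o(x^2).$$
Thus $\nabla\varphi$ is Lipschitz but not differentiable at $0$.

### 4.4. Application

Let the index set be

$$T(x)=\{y\in\mathbb R^p\mid h_j(x,y)\le0,\ j=1,\dots,q\},\qquad h_j\in C^2.\tag{26}$$

In contrast with [1, Theorem 4.7], the $h_j$ need not be convex in $y$. Call $y\in T(\bar x)$ a *transition point* if exactly one constraint $h_j$ is active at $(\bar x,y)$ and, at that point, $\nabla_yh_j=0$, $\nabla_xh_j\ne0$ and $\nabla^2_{yy}h_j$ has a negative eigenvalue. MFCQ fails at such a point, and $T(x)$ may split or acquire a hole there.

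MFCQ and the linear independence constraint qualification (LICQ) refer to the variable $y$. Put

$$\Lambda(y,v)=\Big\{\lambda\in\mathbb R^q_+\ \Big|\ \nabla_y\rho(\bar x,y,v)+\sum_j\lambda_j\nabla_yh_j(\bar x,y)=0,\ \ \lambda_jh_j(\bar x,y)=0\ \ \forall\, j\Big\}.$$

**Theorem 4.11:** *Assume (3)–(6), $g\in C^2$ and (26). Suppose that every $y\in T(\bar x)$ satisfies MFCQ or is a transition point. Suppose also that $K(\bar x)$ is bounded or that $rf_{\mathcal R}(r)\psi_0(r)\to0$, with $\psi_0$ as in (H2).*

1. *$\varphi$ is Lipschitz near $\bar x$, and*
$$\partial\varphi(\bar x)\subseteq\int_{F(\bar x)}f_{\mathcal R}(\rho_T(\bar x,v))\bigcup_{\substack{y\in M(\bar x,v)\\ \lambda\in\Lambda(y,v)}}\Big\{\nabla_x\rho(\bar x,y,v)+\sum_j\lambda_j\nabla_xh_j(\bar x,y)\Big\}\,d\mu_\zeta(v).\tag{27}$$
2. *Under the strong rank-2-CQ, (27) is an equality and $\varphi$ is Clarke regular at $\bar x$. If, in addition, LICQ holds at all points of $T(\bar x)$ other than transition points, then $\varphi$ is strictly differentiable at $\bar x$.*
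3. *If LICQ holds on all of $T(\bar x)$, then (S1) holds. If moreover the strong rank-2-CQ holds, $K(\bar x)$ is bounded and $f_{\mathcal R}$ is locally Lipschitz, then $\nabla\varphi$ is Lipschitz near $\bar x$.*

**Proof:** (1) We verify (11). By compactness of $T(\bar x)$ and (4), it suffices to prove the following for each $\bar y\in T(\bar x)$. For $(x,y)\in\operatorname{gph}T$ near $(\bar x,\bar y)$, $x'\neq x$ near $\bar x$ and $w\in Y+\mathbb B$, there is $y'\in T(x')$ with

$$\|y'-w\|^2\le\|y-w\|^2+C\|x-x'\|.\tag{28}$$

Under MFCQ, this follows from the Aubin property.

At a transition point, let $h_j$ be the active constraint. There are a unit vector $d$ and $c>0$ such that, for $s$ in a fixed neighbourhood of zero,
$$h_j(x',y+sd)\le\varepsilon+bs-cs^2,\qquad\varepsilon=C\|x-x'\|,\quad b=\langle\nabla_yh_j(x',y),d\rangle.$$
Since $\varepsilon$ and $b$ are small, so are the roots $s_-<0<s_+$ of the right-hand side. The other constraints remain inactive, so $y_\pm:=y+s_\pm d\in T(x')$. Choose $\theta\in(0,1)$ with $\theta s_++(1-\theta)s_-=0$. Then
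$$\theta\|y_+-w\|^2+(1-\theta)\|y_--w\|^2=\|y-w\|^2+|s_+s_-|=\|y-w\|^2+\varepsilon/c.$$
One of $y_\pm$ therefore satisfies (28), and the data are admissible through (H2).

At each $(\bar x,y)\in\operatorname{gph}T$, the system (26) satisfies the Mangasarian–Fromovitz condition in the joint variable $(x,y)$. By [17, Theorem 6.14], $N_{\operatorname{gph}T}(\bar x,y)$ is the convex cone generated by the active gradients $\nabla h_j(\bar x,y)$. Hence the right-hand side of (27) is $\mathcal I(\bar x)$, and Theorem 4.4(1) applies.

(2) Since $h_j\in C^2$, all these normals are proximal. Theorem 4.4(2) gives equality and regularity.

Let $S$ be the set of $v\in\Omega(\bar x)\cap\mathbb S^{m-1}$ for which $y(\bar x,v)$ is a transition point. It is measurable, because the points where MFCQ fails form a closed set. For $v\in S$, Lemma 3.2 shows that $\Lambda(y(\bar x,v),v)$ is nonempty. Hence $\nabla_y\rho=0$ there, and $D_P^*T(\bar x,y(\bar x,v))(\nabla_y\rho)$ is the whole half-line $\mathbb R_+\nabla_xh_j$.

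Apply Lemma 4.1 to the selections $k\nabla_xh_j$, $k\in\mathbb N$. It follows that $\hat\partial_x\rho_T(\bar x,v)$ is unbounded for almost every $v\in S$. Since $\rho_T(\cdot,v)$ is Lipschitz near $\bar x$, we conclude that $\mu_\zeta(S)=0$. Outside $S$, LICQ and Proposition 3.3 make the integrand of (27) single-valued almost everywhere. Thus $\partial^C\varphi(\bar x)$ is a singleton.

(3) Fix $\bar y\in T(\bar x)$. Let $J_x$ and $J_y$ be the partial Jacobians, at $(x,y)$, of the constraints active at $(\bar x,\bar y)$. For $(x,y)\in\operatorname{gph}T$ near $(\bar x,\bar y)$, the relation $x^*\in D^*T(x,y)(y^*)$ implies $x^*=J_x^\top\lambda$ and $J_y^\top\lambda=-y^*$ for some $\lambda$. Hence $x^*=W_{\bar y}y^*$ with the $C^1$ matrix
$$W_{\bar y}=-J_x^\top(J_yJ_y^\top)^{-1}J_y,$$
where $W_{\bar y}=0$ if no constraint is active. A finite smooth partition of unity combines these matrices into a map $W$ satisfying (S1).

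Under the remaining assumptions, Proposition 3.4(2) shows that the data are smooth of order one, and Theorem 4.6 applies. ∎

For Gaussian affine systems, no boundedness of $K(\bar x)$ is needed.

**Corollary 4.12:** *Assume (3)–(6). Let $\xi$ be Gaussian and $g(x,y,z)=\langle a(y),z\rangle-b(x,y)$ with $a,b\in C^2$. Let $T$ be constant, or be given by (26) with LICQ on $T(\bar x)$. Suppose that $a\ne0$ on $T(U)$ and that, for some $\alpha\in(0,1]$,*
$$\|y-y'\|\le C\left\|\frac{a(y)}{\|a(y)\|}-\frac{a(y')}{\|a(y')\|}\right\|^\alpha\qquad\forall\, y,y'\in T(U).$$
*Then $\varphi$ is of class $C^{1,\alpha/(2-\alpha)}$ near $\bar x$. In particular, $\nabla\varphi$ is Lipschitz near $\bar x$ whenever $1,y_1,\dots,y_p$ occur among the components of $a$.*

**Proof:** Conditions (S2) and (S3) hold with $\psi(r)=C(1+r)$. Condition (S1) holds with $W=0$ or by Theorem 4.11(3). Thus Theorem 4.6 applies.

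In the last case, each $y_i$ is a quotient of two components of $a(y)/\|a(y)\|$, with a denominator bounded away from zero on $Y$. The hypothesis therefore holds with $\alpha=1$. ∎
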